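# Sharp Identifiability Bounds for Finite and Countable Mixtures of Kato–Jones Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite mixtures of Kato–Jones distributions are known to be identifiable, after a reparametrization, when their parameters $\rho_k$ are distinct. We allow ties and countably many components, and determine how far apart two mixtures can be when their densities differ by at most $\varepsilon$. For every bound on the decay of the weights, the answer is an explicit product, up to absolute constants. The same product gives the minimax risk, which a modified method of moments attains. The risk has order $n^{-1/(4m-2)}$ for $m$ components, uniformly in $m$, and order $(\log n)^{-a/2}$ for weights with tails $e^{-aj}$. The lower bounds already hold for wrapped Cauchy components.

## 1. Introduction

The times of day at which vehicles pass a counter are circular data, and their histograms often have several skewed peaks. Nagasaki, Kato, Nakanishi and Jones (2022) modelled such data by mixtures of the distributions of Kato and Jones (2015), and interpreted the components as types of traffic. This interpretation rests on their Theorem 3: reparametrized finite mixtures are identifiable provided that $\rho_1>\cdots>\rho_m>0$. That theorem does not say what can be recovered from an approximately known density, or what happens when many small components are present.

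We answer both questions. Suppose that, for each $j$, the components after the $j$th have total weight at most $\tau_j$. We show that the largest distance between two mixtures whose densities are $\varepsilon$-close is, up to absolute constants,

$$
\omega_\tau(\varepsilon)=\prod_{j=1}^{\infty}\max(\tau_j,\varepsilon)^{2/(4j^2-1)}. \tag{1}
$$

We need no separation between components, no lower bound on the weights, and no bound keeping $\rho_k$ away from one.

Several lines of earlier work are related. Holzmann et al. (2004) proved identifiability for finite mixtures of wrapped distributions. Heinrich and Kahn (2018) found the rate $n^{-1/(4m-2)}$ for a fixed number of strongly identifiable one-parameter components. Wu and Yang (2020) bounded the Wasserstein distance between finite mixing distributions by their moment differences, and Fan and Li (2023) extended this to complex atoms. Le et al. (2026) showed that unrestricted infinite mixtures are not identifiable when the kernel satisfies a differential equation in its parameters, as the wrapped Cauchy density does. They left open how structural constraints can restore estimation.

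The closest result for countable mixtures comes from complex analysis. Sibilev (1995), following Wolff, Denjoy, Carleman and Beurling, studied series $\sum A_k/(z-z_k)$ with bounded poles and $|A_k|=O(e_k)$, where $e_k$ is decreasing. He proved that they are determined by their values near infinity exactly when $\sum k^{-2}\log(1/e_k)=\infty$. The qualitative threshold in Corollary 1 below is therefore essentially his. Our contribution is the two-sided quantitative law (1), which to our knowledge is new for these series as well. Our proofs do not use his theorem.

Section 2 sets up the model. Section 3 states the main theorem and its consequence for estimation. Section 4 gives examples and comparisons, and Section 5 concludes. The proofs are collected in the Appendix. Throughout, $C$ denotes a positive absolute constant whose value may change.

## 2. Model

### 2.1. Definition of the model

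The Kato–Jones density is

$$
g(\theta;\mu,\gamma,\lambda,\rho)=\frac1{2\pi}\left\{1+2\gamma\,\frac{\cos(\theta-\mu)-\rho\cos\lambda}{1+\rho^2-2\rho\cos(\theta-\mu-\lambda)}\right\},
$$

where $\mu,\lambda\in[0,2\pi)$, $0\le\rho<1$ and

$$
0\le\gamma\le\bar\gamma=\frac{1-\rho^2}{2(1-\rho\cos\lambda)}<1 .
$$

For $\Psi=(\pi_k,\mu_k,\gamma_k,\lambda_k,\rho_k)_{k\ge1}$ with $\pi_k\ge0$ and $\pi_0=1-\sum_{k\ge1}\pi_k\ge0$, put

$$
f_\Psi(\theta)=\frac{\pi_0}{2\pi}+\sum_{k\ge1}\pi_k\,g(\theta;\mu_k,\gamma_k,\lambda_k,\rho_k).
$$

A *tail bound* is a nonincreasing sequence $\tau=(\tau_j)_{j\ge1}$ in $[0,1]$ that tends to zero. Our parameter space is

$$
\Omega(\tau)=\Big\{\Psi:\ \sum_{k>j}\pi_k\le\tau_j\ \text{ for all } j\ge1\Big\}.
$$

Mixtures with at most $m$ components correspond to $\tau_j=1$ for $j<m$ and $\tau_j=0$ for $j\ge m$.

### 2.2. Components and their poles

Call $z=\rho e^{i(\mu+\lambda)}$ the *pole* of a component. Since

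$$
2\pi g=1+2\operatorname{Re}\frac{\gamma e^{i\mu}}{e^{i\theta}-z},
$$

its $p$th trigonometric moment is $\gamma e^{i\mu}z^{p-1}$ for $p\ge1$. The moments of the mixture are therefore

$$
\phi_p(\Psi)=\int z^{p-1}\,d\nu_\Psi(z),\qquad \nu_\Psi=\sum_{k\ge1}\xi_k\delta_{z_k},\qquad \xi_k=\pi_k\gamma_ke^{i\mu_k}. \tag{2}
$$

Here $\nu_\Psi$ is a complex measure on the closed unit disc $D$, and it determines $f_\Psi$.

Let $\Omega_{\rm WC}(\tau)$ be the subset of $\Omega(\tau)$ on which $\pi_0=0$, $\lambda_k=0$ and $\gamma_k=\rho_k$. These are the wrapped Cauchy mixtures. Their mixing distribution is $G_\Psi=\sum_k\pi_k\delta_{z_k}$, and $d\nu_\Psi=z\,dG_\Psi$.

## 3. Parameter Estimation

### 3.1. Reparametrization

Call $\Psi$ *reduced* if its components of positive weight have distinct poles, have $\gamma_k=\bar\gamma_k$, and have $\lambda_k=0$ whenever $\rho_k=0$. The normalization $\gamma_k=\bar\gamma_k$ is due to Nagasaki et al. (2022). Every parameter covered by their Theorem 3 is reduced.

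**Proposition 1.** *For each $\Psi\in\Omega(\tau)$ there is a reduced $\Psi'\in\Omega(\tau)$ with $\nu_{\Psi'}=\nu_\Psi$. Its components of positive weight, together with their weights, are determined by $\nu_\Psi$ up to relabelling.*

This is proved in Appendix A.1. It shows that identifying the reduced parameters is the same as identifying $\nu_\Psi$.

For a complex measure $\sigma$ on $D$, let $\|\sigma\|$ be its total variation norm. Let $\|\sigma\|_*$ be the supremum of $|\int\psi\,d\sigma|$ over all 1-Lipschitz $\psi:D\to\mathbb C$ with $|\psi|\le1$. We use the bounded Lipschitz distance

$$
d(\Psi,\tilde\Psi)=\|\nu_\Psi-\nu_{\tilde\Psi}\|_* .
$$

On $\Omega_{\rm WC}(\tau)$ we also use the Wasserstein distance $W(\Psi,\tilde\Psi)=W_1(G_\Psi,G_{\tilde\Psi})$. By Kantorovich duality, $W\le\|G_\Psi-G_{\tilde\Psi}\|_*$.

The distance $d$ controls isolated components. Suppose that $\xi\delta_z$ and $\tilde\xi\delta_{\tilde z}$ are the only atoms of the two measures in a disc of radius $2s\le2$, and that both lie in the concentric disc of radius $s$. Let $\chi$ decrease linearly from one to zero between the two circles. Testing against $s\chi(w)$ and $\chi(w)|w-\tilde z|/4$ gives $|\xi-\tilde\xi|\le d/s$ and $|\xi|\,|z-\tilde z|\le4d$.

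Without isolation, individual parameters cannot be recovered stably. Masses $\xi$ and $-\xi$ at nearby poles give an almost uniform density, whatever the argument of $\xi$.

### 3.2. The modulus of identifiability

For $\varepsilon>0$, let $J_\tau(\varepsilon)=\min\{j:\tau_j\le\varepsilon\}$. Since $2/(4j^2-1)=1/(2j-1)-1/(2j+1)$, the exponents in (1) sum to one, and

$$
\omega_\tau(\varepsilon)=\varepsilon^{1/(2J-1)}\prod_{j<J}\tau_j^{2/(4j^2-1)},\qquad J=J_\tau(\varepsilon). \tag{3}
$$

By monotone convergence, $\omega_\tau(\varepsilon)\downarrow\omega_\tau(0)$ as $\varepsilon\downarrow0$.

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for every tail bound $\tau$.*

*(i) Let $\varepsilon>0$ and $b\ge1$. If $\Psi,\tilde\Psi\in\Omega(\tau)$ satisfy*

$$
|\phi_p(\Psi)-\phi_p(\tilde\Psi)|\le\varepsilon b^{p-1},\qquad p=1,\dots,2J_\tau(\varepsilon),
$$

*then $d(\Psi,\tilde\Psi)\le Cb\,\omega_\tau(\varepsilon)$. If both lie in $\Omega_{\rm WC}(\tau)$, the same bound holds for $W(\Psi,\tilde\Psi)$.*

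*(ii) For each $\varepsilon\in[0,1]$ there are $\Psi,\tilde\Psi\in\Omega_{\rm WC}(\tau)$, with all $\rho_k,\tilde\rho_k\in[1/4,3/4]$, such that*

$$
\sup_\theta\left|\frac{f_\Psi(\theta)}{f_{\tilde\Psi}(\theta)}-1\right|\le\frac{\varepsilon}{16},\qquad
\min\{d(\Psi,\tilde\Psi),W(\Psi,\tilde\Psi)\}\ge\frac{\omega_\tau(\varepsilon)}{C}.
$$

The two parts are proved in Appendices A.3 and A.4. Moment differences are bounded by the $L^1$ distance between the densities. Hence, for $0\le\varepsilon\le1$,

$$
\frac{\omega_\tau(\varepsilon)}C\le\sup\big\{d(\Psi,\tilde\Psi):\Psi,\tilde\Psi\in\Omega(\tau),\ \|f_\Psi-f_{\tilde\Psi}\|_{1}\le\varepsilon\big\}\le C\,\omega_\tau(\varepsilon),
$$

and likewise for $W$ on $\Omega_{\rm WC}(\tau)$. Taking $\varepsilon=0$ and using Proposition 1 gives the following.

**Corollary 1.** *These statements are equivalent:*

*(a) reduced parameters in $\Omega(\tau)$ are identifiable up to relabelling;*

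*(b) the mixing distribution is identifiable on $\Omega_{\rm WC}(\tau)$;*

*(c) $\sum_j j^{-2}\log(1/\tau_j)=\infty$, where $\log(1/0)=\infty$.*

Theorem 3 of Nagasaki et al. (2022) follows from the case in which $\tau_j$ is eventually zero, because their ordering of the $\rho_k$ fixes the labels.

Part (i) of Theorem 1 rests on an inequality for general measures, proved in Appendix A.2.

**Proposition 2.** *Let $\varepsilon>0$ and $b\ge1$, and let $(t_k)_{k\ge2}$ be a bounded sequence with $t_k\ge\varepsilon$. Let $\sigma$ be a complex measure on $D$ with $|\int z^p\,d\sigma|\le\varepsilon b^p$ for all $p\ge0$. Suppose that for each $k\ge2$ there is a measure $\sigma_k$, supported on at most $k$ points of $D$, with $\|\sigma-\sigma_k\|\le t_k$. Then*

$$
\|\sigma\|_*\le Cb\prod_{k\ge2}t_k^{1/\{k(k-1)\}} .
$$

### 3.3. Modified method of moments estimation

Let $\Theta_1,\dots,\Theta_n$ be a random sample from $f_\Psi$, and fix $c\in(0,1)$. Nagasaki et al. (2022) proposed minimizing

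$$
{\rm ETM}(\Psi)=\sum_{p=1}^qc^p\Big|\frac1n\sum_{l=1}^ne^{ip\Theta_l}-\phi_p(\Psi)\Big|^2 .
$$

Take any integer $q\ge2J_\tau(n^{-1/2})$. For $m$ components, their choice $q=2m$ is allowed. Let $\hat\Psi$ minimize ETM over $\Omega(\tau)$ to within $1/n$. A measurable choice is the first such element of a fixed countable subset whose moment vectors are dense.

**Theorem 2.** *For every tail bound $\tau$ and every $n\ge1$,*

$$
\frac{\omega_\tau(n^{-1/2})}{C}\le\inf_{\check\Psi}\sup_{\Psi\in\Omega(\tau)}E_\Psi\, d(\check\Psi,\Psi)\le\sup_{\Psi\in\Omega(\tau)}E_\Psi\, d(\hat\Psi,\Psi)\le C_c\,\omega_\tau(n^{-1/2}),
$$

*where the infimum is over all estimators and $C_c$ depends only on $c$. The same holds with $\Omega_{\rm WC}(\tau)$ and $W$ in place of $\Omega(\tau)$ and $d$, when ETM is minimized over $\Omega_{\rm WC}(\tau)$.*

The proof is in Appendix A.5.

## 4. Examples and comparison with other results

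Table 1 follows by taking logarithms in (3) and using $2/(4j^2-1)=1/(2j^2)+O(j^{-4})$. The constants in its first row are absolute. The other rows are for large $n$, with constants depending on the displayed parameters.

**Table 1.** Minimax risks for several tail bounds, with $a>0$.

| Tail bound $\tau_j$ | Order of the minimax risk |
|---|---|
| at most $m$ components | $n^{-1/(4m-2)}$ |
| $\exp(-aj^2)$ | $\exp\{-\sqrt{(a/2)\log n}\}$ |
| $\exp(-aj)$ | $(\log n)^{-a/2}$ |
| $\exp\{-aj/\log(ej)\}$ | $(\log\log n)^{-a/2}$ |
| $j^{-a}$, or $\exp(-aj^s)$ with $0<s<1$ | $1$ (not identifiable) |

For $m$ components, Theorem 1 says that an error $\varepsilon\le1$ in the first $2m$ moments causes an error of at most $C\varepsilon^{1/(2m-1)}$. Recovery from $2m$ exact moments goes back to Prony, and the exponent is that of Heinrich and Kahn (2018) and Wu and Yang (2020).

The improvement in this finite case is in the dependence on $m$. Wu and Yang's moment comparison, for probability measures on an interval, gives $Cm\,\varepsilon^{1/(2m-1)}$. The guarantees of Fan and Li (2023) similarly need moment accuracy $(\delta/m)^{O(m)}$ for an error $\delta$. Theorem 1 removes the factor $m$, allows complex masses, and has a matching lower bound on the disc for every $m$. Thus, if $m$ grows with $n$, uniformly consistent estimation is possible exactly when $m=o(\log n)$.

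For countable mixtures, Sibilev's criterion separates the last row of Table 1 from the others. Theorem 1 also distinguishes among the identifiable rows, and gives the exact exponents.

## 5. Conclusion

The product (1) determines whether Kato–Jones mixtures with a given tail bound are identifiable, how stable the identification is, and how well they can be estimated. Symmetric components already produce the worst case, so allowing skewness costs only a constant factor. Our estimator uses the tail bound and requires an approximate global minimum of ETM. We have not studied its computational cost or optimized the constants.

## Appendix A. Proofs

### A.1. Proof of Proposition 1

For $|z|<1$, put

$$
\Gamma_z(\xi)=\frac{2\{|\xi|-\operatorname{Re}(\bar\xi z)\}}{1-|z|^2}.
$$

This function is positive for $\xi\ne0$ and countably subadditive. Moreover, $\Gamma_{z_k}(\xi_k)=\pi_k\gamma_k/\bar\gamma_k\le\pi_k$.

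A reduced component produces the atom $\xi\delta_z$, with $\xi\neq0$, exactly when its weight is $\Gamma_z(\xi)$ and

$$
\mu=\arg\xi,\qquad\rho=|z|,\qquad\lambda=\arg z-\mu\pmod{2\pi},
$$

with $\lambda=0$ if $z=0$. This proves uniqueness.

For existence, list the distinct poles of $\Psi$ in order of first appearance, and apply these formulas with $\xi=\nu_\Psi(\{z\})$. Use weight zero when $\xi=0$. By subadditivity, each new weight is at most the sum of the old weights at that pole. The first $j$ listed poles include $z_1,\dots,z_j$, so the tail bounds are preserved. $\square$

### A.2. Proof of Proposition 2

We pass a bound on the Cauchy transform through approximants of decreasing degree. Propagating smallness through successive approximants is a familiar strategy for quasianalytic functions; see Borichev et al. (2004). Here we keep track of the areas of level sets.

Write $|V|$ for the area of $V\subset\mathbb C$. Put $R_\sigma(z)=\int(z-w)^{-1}d\sigma(w)$, which is defined almost everywhere. For measurable $F$ vanishing at infinity, define the radial decreasing rearrangement

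$$
F^*(r)=\min\{M\ge0:\ |\{|F|>M\}|\le\pi r^2\},\qquad r>0.
$$

It has the standard properties

$$
(F_1+F_2)^*(r+s)\le F_1^*(r)+F_2^*(s),\qquad \int_{|z|\le L}|F|\le2\pi\int_0^LsF^*(s)\,ds. \tag{4}
$$

**Lemma 1.** *Let $\sigma$ be a complex measure on $D$.*

*(a) If $|V|\le\pi r^2$, then $\int_V|R_\sigma|\le2\pi r\|\sigma\|$. Also, $R_\sigma^*(r)\le2\|\sigma\|/r$.*

*(b) If $\sigma$ is supported on at most $k$ points, then $R_\sigma^*(s)\le(r/s)^kR_\sigma^*(r)$ for $0<s\le r$.*

*(c) If $\sigma$ is supported on $\{y_1,y_2\}$ and $|z-y_1|,|z-y_2|\ge6r$, then $|R_\sigma(z)|\le\frac94R_\sigma^*(2r)$.*

*Proof.* (a) Among such sets $V$, the integral of $|z-w|^{-1}$ is largest for the disc of radius $r$ about $w$, where it equals $2\pi r$. Fubini's theorem gives the first bound. It follows that $|R_\sigma|$ cannot exceed $2\|\sigma\|/r$ throughout a set of area $\pi r^2$.

(b) We use the length–area argument of Carleman (1918). We may assume that $F=R_\sigma$ is nonzero. It is rational, has degree at most $k$, and vanishes at infinity. For $M>0$, a change of variables gives

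$$
\mathcal A(M):=|\{|F|>M\}|=\int_M^\infty x\int_0^{2\pi}\sum_{F(z)=xe^{i\theta}}|F'(z)|^{-2}\,d\theta\,dx .
$$

For all but finitely many $M$, this bounded set has a smooth boundary of total length

$$
\Lambda=M\int_0^{2\pi}\sum_{F(z)=Me^{i\theta}}|F'(z)|^{-1}\,d\theta .
$$

Each sum has at most $k$ terms. The isoperimetric and Cauchy–Schwarz inequalities therefore give

$$
4\pi\mathcal A(M)\le\Lambda^2\le-2\pi kM\mathcal A'(M).
$$

Hence $M^{2/k}\mathcal A(M)$ is nonincreasing. Taking $M=F^*(r)>0$, we get $\mathcal A(M(r/s)^k)\le(s/r)^2\mathcal A(M)\le\pi s^2$.

(c) Write $R_\sigma(w)=P(w)/\{(w-y_1)(w-y_2)\}$ with $\deg P\le1$. On at least half of the disc $|w-z|\le3r$ we have $|P(w)|\ge|P(z)|$. On the whole disc, $|w-y_l|\le\frac32|z-y_l|$ for $l=1,2$. Thus $|R_\sigma(w)|\ge\frac49|R_\sigma(z)|$ on a set of area $\frac92\pi r^2>\pi(2r)^2$. $\square$

Now assume the hypotheses of Proposition 2. Write

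$$
R=R_\sigma,\qquad R_k=R_{\sigma_k},\qquad Y(r)=rR^*(r),\qquad T=\prod_{k\ge2}t_k^{1/\{k(k-1)\}}\ge\varepsilon .
$$

*Step 1: comparing two radii.* Let $k\ge2$, $\eta=k^{-3}$ and $0<s\le r$. By (4) and Lemma 1,

$$
\begin{aligned}
R^*(s)&\le R_k^*((1-\eta)s)+\frac{2t_k}{\eta s},\\
R_k^*((1-\eta)s)&\le\Big(\frac{1+\eta}{1-\eta}\Big)^k\Big(\frac rs\Big)^kR_k^*((1+\eta)r),\\
R_k^*((1+\eta)r)&\le R^*(r)+\frac{2t_k}{\eta r}.
\end{aligned}
$$

Since $(1+\eta)/(1-\eta)\le e^{3\eta}$, these combine to give

$$
Y(s)\le e^{3/k^2}(r/s)^{k-1}\{Y(r)+4k^3t_k\}. \tag{5}
$$

*Step 2: iteration.* Let $u_k=\min_{2\le j\le k}j^5t_j$. This sequence is nonincreasing. Because $j^5t_j\ge j^5\varepsilon\to\infty$, it is constant from some index $K\ge2$ onwards. Define

$$
r_K=2b,\qquad r_{k-1}=r_k(u_k/u_{k-1})^{1/(k-1)}\quad(3\le k\le K),\qquad B_k=\exp\Big(7\sum_{j>k}j^{-2}\Big).
$$

For $|z|\ge2b$, the moment bounds give $|R(z)|\le\sum_{p\ge0}\varepsilon b^p|z|^{-p-1}\le\varepsilon/b$. Thus $Y(r_K)\le2\varepsilon\le B_Ku_K$.

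Suppose that $Y(r_k)\le B_ku_k$ for some $3\le k\le K$. We claim that

$$
Y(s)\le B_{k-1}u_k(r_k/s)^{k-1}=B_{k-1}u_{k-1}(r_{k-1}/s)^{k-1},\qquad r_{k-1}\le s\le r_k. \tag{6}
$$

If $u_k=u_{k-1}$, the interval is a single point and the claim is immediate. Otherwise $u_k=k^5t_k$, and the claim follows from (5) and $e^{3/k^2}(B_k+4/k^2)\le B_{k-1}$. At $s=r_{k-1}$, inequality (6) gives $Y(r_{k-1})\le B_{k-1}u_{k-1}$. By downward induction, (6) holds for all $3\le k\le K$.

For these $k$ we have $u_kr_k^{k-1}=u_{k-1}r_{k-1}^{k-1}$ and $r_k\ge r_{k-1}$, so $u_kr_k^2\le u_{k-1}r_{k-1}^2$. Put $h=r_2$ and note that $u_2=32t_2$. Then (6), or the initial bound if $K=2$, yields

$$
Y(s)\le Ct_2h^2/s^2,\qquad h\le s\le2b. \tag{7}
$$

Multiplying out the recursion for $r_k$, and using $u_k\le k^5t_k$, we also obtain

$$
32t_2h=2b\prod_{k\ge2}u_k^{1/\{k(k-1)\}}\le2bT\prod_{k\ge2}k^{5/\{k(k-1)\}}\le CbT. \tag{8}
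$$

*Step 3: test functions.* Let $\psi$ be 1-Lipschitz on $D$ with $|\psi|\le1$. Choose distinct $y_1,y_2\in D$ such that $\sigma_2$ is supported on $\{y_1,y_2\}$. Let $\ell(z)=\alpha z+\beta$ agree with $\psi$ at these points. Then $|\alpha|\le1$ and $|\beta|\le2$, so

$$
\Big|\int\ell\,d\sigma\Big|\le3b\varepsilon\le3bT .
$$

Extend $\psi_0=\psi-\ell$ to the plane by $\psi_0(z)=(2-|z|)_+\psi_0(z/|z|)$ for $|z|>1$. The extension is $C$-Lipschitz. Hence $|\psi_0|\le C\Delta$, where $\Delta(z)=\min_l|z-y_l|$. Put

$$
\psi_1=\psi_0\min\{1,(\Delta/(6h)-1)_+\}.
$$

This function is also $C$-Lipschitz, and it is supported in $U=\{|z|\le2,\ \Delta(z)\ge6h\}$. The difference $\psi_0-\psi_1$ is bounded by $Ch$ and vanishes at $y_1$ and $y_2$. Therefore

$$
\Big|\int(\psi_0-\psi_1)\,d\sigma\Big|\le Ct_2h .
$$

The Cauchy–Pompeiu formula, $\psi_1(w)=-\pi^{-1}\int_{\mathbb C}\bar\partial\psi_1(z)/(z-w)$ with integration against area, holds for compactly supported Lipschitz functions. With Fubini's theorem it gives $|\int\psi_1\,d\sigma|\le C\int_U|R|$.

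Let $V=U\cap\{|R|>R^*(h)\}$, so that $|V|\le\pi h^2$. Apply (4) to $\min\{|R|,R^*(h)\}$ and use (7):

$$
\int_{U\setminus V}|R|\le\pi hY(h)+2\pi\int_h^{2b}Y(s)\,ds\le Ct_2h .
$$

By Lemma 1(a), $\int_V|R-R_2|\le2\pi ht_2$. By Lemma 1(c), (4) and (7), on $U$ we have

$$
|R_2|\le\tfrac94R_2^*(2h)\le\tfrac94\{R^*(h)+2t_2/h\}\le Ct_2/h .
$$

Hence $\int_V|R|\le Ct_2h$. Altogether $|\int\psi\,d\sigma|\le3bT+Ct_2h$, and (8) completes the proof. $\square$

### A.3. Proof of Theorem 1(i)

Let $\sigma=\nu_\Psi-\nu_{\tilde\Psi}$, or $\sigma=G_\Psi-G_{\tilde\Psi}$ for the Wasserstein bound. Let $\sigma_k$ be the part of $\sigma$ that comes from the first $\lfloor k/2\rfloor$ components of each mixture. Then $\|\sigma-\sigma_k\|\le2\tau_{\lfloor k/2\rfloor}$.

Put $K=2J_\tau(\varepsilon)$. In both cases the hypothesis and (2) give $|\int z^pd\sigma|\le\varepsilon b^p$ for $0\le p<K$. Since $\|\sigma-\sigma_K\|\le2\varepsilon$, we have $|\int z^pd\sigma_K|\le3\varepsilon b^p$ for these $p$.

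Choose distinct points $y_1,\dots,y_K\in D$ that include the support of $\sigma_K$. For any $p\ge0$, Newton's interpolation formula gives, at these points,

$$
z^p=\sum_{j=0}^{\min(p,K-1)}h_{p-j}(y_1,\dots,y_{j+1})\prod_{l\le j}(z-y_l).
$$

Here $h_{p-j}$ is the complete homogeneous symmetric polynomial, which has $\binom pj$ monomials. Consequently,

$$
\Big|\int z^pd\sigma_K\Big|\le3\varepsilon\sum_{j\le p}\binom pj(b+1)^j=3\varepsilon(b+2)^p .
$$

Thus $|\int z^pd\sigma|\le5\varepsilon(3b)^p$ for all $p\ge0$.

Apply Proposition 2 with $5\varepsilon$, $3b$ and $t_k=5\max(\tau_{\lfloor k/2\rfloor},\varepsilon)$. The resulting product equals $5\omega_\tau(\varepsilon)$, because

$$
\frac1{2j(2j-1)}+\frac1{(2j+1)2j}=\frac2{4j^2-1}. \tag{9}
$$

This proves part (i). $\square$

### A.4. Proof of Theorem 1(ii)

We first choose the weights and then find poles that make the moments cancel. Such prescribed-residue problems, and the role of subset sums in them, are studied by Gendron and Tahar (2020). We also need estimates for the positions of the poles.

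For real $a_1,\dots,a_N$ and nonempty $S\subset\{1,\dots,N\}$, write $a_S=\sum_{k\in S}a_k$ and $v(S)=\log|a_S|$. Put $v(\emptyset)=0$. Let $\mathbf S$ be the set of elements that precede $1$ in a uniformly random ordering of $\{1,\dots,N\}$.

**Lemma 2.** *Suppose that $|a_S|\ge\kappa>0$ for every nonempty $S$. Let $a_0=-\sum_{k=1}^Na_k$ and $A>0$. Then there are $x_0=0,x_1,\dots,x_N\in\mathbb C$ such that*

$$
\sum_{k=0}^N\frac{a_k}{z-x_k}=\frac A{\prod_{k=0}^N(z-x_k)}, \tag{10}
$$

$$
\log|x_1|\ge\frac{\log A}N+E\{v(\mathbf S)-v(\mathbf S\cup\{1\})\},\qquad \max_k|x_k|\le4\Big(\frac{2A}\kappa\Big)^{1/N}. \tag{11}
$$

*Proof.* We use two standard facts about the resultant of forms $P_1,\dots,P_s$, of degrees $1,\dots,s$, in $s$ variables (Cox et al., 2005, Chapters 3 and 4). First, it vanishes exactly when the forms have a common nonzero root. Second, suppose that the resultant $\mathcal R'$ of $P_1,\dots,P_{s-1}$ restricted to $x_j=0$ is nonzero. Then these $s-1$ forms have $(s-1)!$ common projective roots, counted with multiplicity, and Poisson's formula states that

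$$
|\operatorname{Res}(P_1,\dots,P_s)|=|\mathcal R'|^s\prod_x|P_s(x/x_j)|,
$$

where the product runs over those roots. For $s=1$, we take $\mathcal R'=1$.

For $I\subset\{1,\dots,N\}$ of size $s\ge1$, let $P_{I,p}(x)=\sum_{k\in I}a_kx_k^p$. The forms $P_{I,1},\dots,P_{I,s}$ have no common nonzero root. Indeed, given such a root, group its equal nonzero coordinates. The resulting Vandermonde system forces some $a_S$ to vanish. We may therefore define

$$
H(I)=\frac1{s!}\log|\operatorname{Res}(P_{I,1},\dots,P_{I,s})|,\qquad H(\emptyset)=0 .
$$

The same argument for $I\setminus\{j\}$ shows that the common projective roots of $P_{I,1},\dots,P_{I,s-1}$ have no zero coordinate. Choose a representative of each with $P_{I,s}(x)=1$. Let $X_I$ be the list of these representatives, repeated according to multiplicity. Poisson's formula gives

$$
H(I)-H(I\setminus\{j\})=-\frac1{(s-1)!}\sum_{x\in X_I}\log|x_j|,\qquad j\in I. \tag{12}
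$$

For $x\in X_I$ we have

$$
\sum_{k\in I}\frac{a_k}{z-x_k}-\frac{a_I}z=\frac1{z\prod_{k\in I}(z-x_k)}. \tag{13}
$$

To see this, note that the left side is $z^{-s-1}+O(z^{-s-2})$ at infinity. Its product with the denominator on the right is then a polynomial that tends to one.

The residue of (13) at zero gives $|a_I|\prod_{k\in I}|x_k|=1$. Summing (12) over $j$ now yields

$$
\sum_{j\in I}\{H(I)-H(I\setminus\{j\})\}=v(I).
$$

This is the potential recursion of Hart and Mas-Colell (1989), whose increments are Shapley values. Explicitly, induction on $s$ gives

$$
H(I)=\sum_{l=1}^s\frac1l\binom sl^{-1}\sum_{S\subset I,\,|S|=l}v(S).
$$

Subtracting two such expressions, we find

$$
H(\{1,\dots,N\})-H(\{2,\dots,N\})=\sum_{S\subset\{2,\dots,N\}}\frac{|S|!\,(N-1-|S|)!}{N!}\{v(S\cup\{1\})-v(S)\}.
$$

The coefficient is $\Pr(\mathbf S=S)$. By (12), some $x\in X_{\{1,\dots,N\}}$ therefore satisfies $\log|x_1|\ge E\{v(\mathbf S)-v(\mathbf S\cup\{1\})\}$. Multiplying this $x$ by $A^{1/N}$ gives (10) and the first part of (11).

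Finally, let $L=\max_k|x_k|$. By Chebyshev's extremal theorem, the monic polynomial $\prod_{k=0}^N(t-|x_k|)$ has modulus at least $2(L/4)^{N+1}$ at some $t\in[0,L]$. Both endpoints are roots, so $0<t<L$. Integrate (10) around $|z|=t$. The residues inside sum to $-a_S$, where $S=\{k:|x_k|>t\}$ is nonempty. Hence

$$
\kappa\le\frac{LA}{2(L/4)^{N+1}}=2A(4/L)^N,
$$

which is the second part of (11). $\square$

*Choice of weights.* Let $0<\varepsilon\le1$ and $N=2J_\tau(\varepsilon)-1$. For $2\le k\le N$, put

$$
w_k=\frac{\tau_{\lfloor k/2\rfloor}}{8k^2},\qquad a_k=(-1)^kw_kU_k,
$$

where the $U_k$ are independent and uniform on $(0,1)$. Then $w_k\ge\varepsilon/(8N^2)$ and $\sum_kw_k\le1/8$.

Let $S\subset\{2,\dots,N\}$ be nonempty. Conditioning on all variables except $U_{\min S}$ shows that $\Pr(|a_S|\le x\,w_{\min S})\le2x$. Consequently,

$$
E\log^+\frac{w_{\min S}}{|a_S|}\le\int_0^\infty2e^{-y}\,dy=2 .
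$$

By Markov's inequality, with probability at least $3/4$,

$$
\sum_{S\ne\emptyset}\Pr(\mathbf S=S)\log^+\frac{w_{\min S}}{|a_S|}\le8. \tag{14}
$$

By a union bound, with probability at least $1/2$, all these sets satisfy

$$
|a_S|\ge2^{-N-1}w_{\min S}\ge2^{-7N}\varepsilon .
$$

Fix a realization with both properties. If $N=1$, there is nothing to choose.

Set

$$
a_1=-1+\sum_{k\ge3,\ k\text{ odd}}|a_k|,\qquad a_0=1-\sum_{k\ge2,\ k\text{ even}}a_k .
$$

Then $\sum_{k=0}^Na_k=0$, and $a_S\in[-1,-7/8]$ whenever $1\in S\subset\{1,\dots,N\}$.

*Choice of poles.* Apply Lemma 2 with $\kappa=2^{-7N}\varepsilon$ and $A=2^{-12N}\varepsilon$. It gives $\max_k|x_k|\le1/4$.

The event $\min\mathbf S=k$ occurs exactly when, among $1,\dots,k$, the element $k$ comes first and $1$ comes second. Its probability is $1/\{k(k-1)\}$. Also $v(\mathbf S\cup\{1\})\le0$. Thus (11) and (14), followed by (3) and (9), give

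$$
\log|x_1|\ge\frac{\log A}N+\sum_{k=2}^N\frac{\log w_k}{k(k-1)}-8\ge\log\omega_\tau(\varepsilon)-C. \tag{15}
$$

Put $z_k=1/2+x_k$, and define two wrapped Cauchy mixtures by

$$
G_\Psi=\sum_{k\text{ even}}a_k\delta_{z_k},\qquad G_{\tilde\Psi}=\sum_{k\text{ odd}}|a_k|\delta_{z_k}.
$$

Both are probability measures supported in $1/4\le|z|\le3/4$. In each, the weight after the first $j$ atoms is at most $\sum_{k\ge2j}w_k\le\tau_j$. Hence $\Psi,\tilde\Psi\in\Omega_{\rm WC}(\tau)$.

*The densities are close.* Write $\zeta=e^{i\theta}$. Each component satisfies

$$
2\pi g=\operatorname{Re}\frac{2\zeta}{\zeta-z_k}-1=\frac{1-|z_k|^2}{|\zeta-z_k|^2}\ge\frac17 .
$$

By (10) and $|\zeta-z_k|\ge1/4$,

$$
2\pi|f_\Psi-f_{\tilde\Psi}|\le2\Big|\sum_{k=0}^N\frac{a_k}{\zeta-z_k}\Big|\le2A\,4^{N+1}\le\frac\varepsilon{128}.
$$

Thus $|f_\Psi/f_{\tilde\Psi}-1|\le\varepsilon/16$.

*The parameters are far apart.* The function $\psi(z)=(|x_1|-|z-1/2|)_+$ is 1-Lipschitz, equals $|x_1|$ at $z_0$, and vanishes at $z_1$. Therefore

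$$
W(\Psi,\tilde\Psi)\ge\int\psi\,d(G_\Psi-G_{\tilde\Psi})\ge|x_1|\Big(a_0-\sum_{k\ge2}|a_k|\Big)\ge\tfrac34|x_1| .
$$

On the support of $\psi$ we have $|z|\ge1/4$ and $\psi\le1/4$. So $\psi(z)/z$, extended by zero, is bounded by one and is 8-Lipschitz. Since $d\nu=z\,dG$, it follows that $d(\Psi,\tilde\Psi)\ge\frac3{32}|x_1|$. With (15), this proves part (ii) for $\varepsilon>0$.

*The case $\varepsilon=0$.* Take the pairs just constructed for a sequence $\varepsilon_l\downarrow0$, padding them with zero weights at the pole $1/2$. Pass to a subsequence along which every weight and every pole converges.

The common tail bound tends to zero. Hence the limiting weights of each mixture sum to one and satisfy that bound. For the same reason, the mixtures converge in $d$ and $W$, and their densities converge uniformly. The two limits have the same density, and both distances between them are at least $\omega_\tau(0)/C$. $\square$

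### A.5. Proof of Theorem 2

Let $\Psi$ be the true parameter. The triangle inequality and the definition of $\hat\Psi$ give

$$
\Big\{\sum_{p=1}^qc^p|\phi_p(\hat\Psi)-\phi_p(\Psi)|^2\Big\}^{1/2}\le2\sqrt{{\rm ETM}(\Psi)}+n^{-1/2}.
$$

Put $b=c^{-1/2}$ and $Z=b\{1+2\sqrt{n\,{\rm ETM}(\Psi)}\}\ge1$. Then

$$
|\phi_p(\hat\Psi)-\phi_p(\Psi)|\le Zn^{-1/2}b^{p-1},\qquad p\le q,
$$

and $q\ge2J_\tau(Zn^{-1/2})$. Since the exponents in (1) sum to one, Theorem 1(i) yields

$$
d(\hat\Psi,\Psi)\le Cb\,\omega_\tau(Zn^{-1/2})\le CbZ\,\omega_\tau(n^{-1/2}).
$$

Each empirical moment has variance at most $1/n$, so $E\{n\,{\rm ETM}(\Psi)\}\le c/(1-c)$. Thus $EZ$ is bounded in terms of $c$ alone, which proves the upper bound.

For the lower bound, take the pair in Theorem 1(ii) with $\varepsilon=n^{-1/2}$. Their chi-squared divergence is at most $1/(256n)$. The Kullback–Leibler divergence between the two sample laws is therefore at most $1/256$. By Pinsker's inequality, their total variation distance is less than $1/2$. For any estimator $\check\Psi$, Le Cam's two-point argument gives

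$$
E_\Psi d(\check\Psi,\Psi)+E_{\tilde\Psi}d(\check\Psi,\tilde\Psi)\ge d(\Psi,\tilde\Psi)\int\min(f_\Psi^{\otimes n},f_{\tilde\Psi}^{\otimes n})\ge\frac{\omega_\tau(n^{-1/2})}{2C}.
$$

Both arguments apply unchanged to $W$ on $\Omega_{\rm WC}(\tau)$. $\square$
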